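\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dv}{div}

\title{A Short Convergence Proof for Langevin Dynamics\\ with Delayed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Langevin algorithm runs on asynchronous processors, its gradients are evaluated at outdated iterates. Kungurtsev, Chatterjee and Alistarh bounded the resulting error in KL divergence and Wasserstein distance, by an argument that rests on the theory of gradient flows in the space of measures. We give a short, self-contained proof of their theorem: we expand one square along an explicit Gaussian interpolation and apply one convexity inequality. The proof needs no upper bound on the step sizes, gives smaller constants, and covers adaptive delays and inconsistent reads. The original inequality is false as printed. We prove it with three corrections, and show by examples that none of them can be undone. We also obtain iteration complexity bounds without assuming that the gradients are bounded.
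\end{abstract}

\section{Introduction}
This paper concerns sampling from the density
\begin{equation}\label{eq:target}
\pi(x)=e^{-U(x)/\sigma}\Big/\int_{\R^d}e^{-U(y)/\sigma}\,dy ,
\end{equation}
where $U$ is a potential and $\sigma>0$ a temperature. In Bayesian learning~\cite{WT}, $\pi$ is a posterior and $\sigma=1$. The density~\eqref{eq:target} is invariant for the diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt{2\sigma}\,dB_t$. If several processors run its Euler scheme on a shared vector without waiting for one another, the iterates satisfy
\begin{equation}\label{eq:alg}
X_k=X_{k-1}-\gamma_k\nabla U(\hat X_k)+\sqrt{2\sigma\gamma_k}\,G_k,\qquad k\ge1 .
\end{equation}
Here $\gamma_k>0$, the $G_k$ are independent standard Gaussian vectors, and $\hat X_k$, the vector read for step $k$, lags behind $X_{k-1}$ by at most $\tau$ updates.

Chen et al.~\cite{Chen} studied the bias and variance of estimators built from such iterates. Kungurtsev, Chatterjee and Alistarh~\cite{KCA} studied convergence in measure. Their main theorem extends to~\eqref{eq:alg} a bound of Durmus, Majewski and Miasojedow~\cite[Theorem~6]{DMM}, and we know of no other proof of it. They split the free energy into three differences and use a lemma for each. One lemma compares the delayed gradient step with an undelayed one through a chain of perturbation estimates. The other two are quoted from~\cite{DMM}, where the one about entropy is deduced from the theory of Wasserstein gradient flows~\cite{AGS}. Their complexity bounds also use a theorem on inexact gradients~\cite{DK} and an a priori gradient bound. For the undelayed scheme, Pedrotti and Whalley~\cite{PW} have since obtained a sharper Wasserstein estimate by a different method.

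Our proof has two steps. The entropy is controlled by expanding a square along a straight line from the target to the new iterate, with the noise added gradually. The potential is controlled by a single linearization of $U$, which handles the drift, the noise and the delay together. We use no gradient flow theory, displacement convexity or optimal maps, and we assume no result of~\cite{KCA,DMM,DK}.

The ideas have the following sources. The form of the one-step estimate and its weighted summation come from~\cite{DMM}. Running the heat flow for a time that grows along a curve is a device of Daneri and Savar\'e~\cite{DS}, who build on Otto and Westdickenberg~\cite{OW}; integrated estimates of the same kind appear in~\cite{AGS2,BM}. Bounding a transport cost by a kinetic energy is the elementary half of the Benamou--Brenier formula~\cite{BB}. For the complexity bounds we linearize at the stale point and absorb the old increments, as Aytekin, Feyzmahdavian and Johansson~\cite{AFJ} do in optimization.

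We write $\mathcal P_2(\R^d)$ for the probability measures with finite second moment, and identify a measure with its density when it has one. The squared Wasserstein distance $W_2^2(\mu,\nu)$ is the minimum of $\E\|X-Y\|^2$ over all couplings $X\sim\mu$, $Y\sim\nu$. The Kullback--Leibler divergence $\KL(\mu|\pi)=\int\mu\log(\mu/\pi)$ is nonnegative and convex in $\mu$. The conditions on the potential are those of~\cite{KCA}.

\begin{assumption}\label{as:U}
The function $U:\R^d\to\R$ is differentiable and $m$-strongly convex, and $\nabla U$ is $L$-Lipschitz, where $0<m\le L$.
\end{assumption}

\section{Convergence}
We begin with the model of the delays. They may be fixed in advance, as when one conditions on a schedule that is independent of the noise, or they may depend on the past.

\begin{assumption}\label{as:delay}
There are an integer $\tau\ge0$ and a filtration $(\cF_k)$ with the following properties. The vector $X_0$ is $\cF_0$-measurable with law $\mu_0\in\mathcal P_2(\R^d)$. Each $G_k$ is $\cF_k$-measurable and independent of $\cF_{k-1}$. Each $\hat X_k$ is $\cF_{k-1}$-measurable, and for every coordinate $i$ we have $[\hat X_k]_i=[X_j]_i$ for some, possibly random, index $j=j(k,i)$ with $\max\{0,k-1-\tau\}\le j\le k-1$.
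\end{assumption}

By induction, all these vectors are square integrable. Let $Z_k=X_{k-1}-\gamma_k\nabla U(\hat X_k)$ be the iterate before the noise is added. Let $\mu_k$ and $\tilde\mu_k$ be the laws of $X_k$ and $Z_k$, and put
\[
w_k=W_2^2(\mu_k,\pi),\qquad \tilde w_k=W_2^2(\tilde\mu_k,\pi),\qquad b_k=\E\|\nabla U(\hat X_k)\|^2 .
\]
In sums over steps, terms of index at most $0$ are omitted. With $\cH(\mu)=\int\mu\log\mu$, definition~\eqref{eq:target} gives
\begin{equation}\label{eq:split}
\sigma\KL(\mu|\pi)=\sigma\{\cH(\mu)-\cH(\pi)\}+\int U\,d\mu-\int U\,d\pi .
\end{equation}

The following inequality for the entropy is known~\cite[Lemma~5]{DMM}. Appendix~\ref{app:lemma} proves it directly.

\begin{lemma}\label{lem:entropy}
Let Assumption~\ref{as:U} hold, let $\tilde\mu\in\mathcal P_2(\R^d)$ and $t>0$, and let $\mu=\tilde\mu*N(0,2tI)$. Then $\cH(\mu)$ is finite and
\[
W_2^2(\mu,\pi)+2t\{\cH(\mu)-\cH(\pi)\}\le W_2^2(\tilde\mu,\pi).
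\]
\end{lemma}

Now fix $k\ge1$ and write $\gamma=\gamma_k$. Using fresh randomness, draw $Y$ from the conditional law, given $X_{k-1}$, of an optimal coupling of $\mu_{k-1}$ and $\pi$. Then $Y\sim\pi$, $\E\|X_{k-1}-Y\|^2=w_{k-1}$, and $G_k$ is independent of $(\cF_{k-1},Y)$.

\begin{proposition}\label{prop:step}
Let Assumptions~\ref{as:U} and~\ref{as:delay} hold. Let $A$ be either $X_{k-1}$ or $\hat X_k$, and let $\eta=(\E\|\nabla U(A)-\nabla U(\hat X_k)\|^2)^{1/2}$. Then
\[
2\sigma\gamma\,\KL(\mu_k|\pi)+w_k\le w_{k-1}-m\gamma\,\E\|A-Y\|^2+L\gamma\,\E\|X_k-A\|^2-\gamma^2b_k+2\gamma\eta\sqrt{\tilde w_k}+\gamma^2\eta^2 .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:split} and Lemma~\ref{lem:entropy} with $t=\sigma\gamma$, the left side is at most $\tilde w_k+2\gamma\,\E[U(X_k)-U(Y)]$. Smoothness and strong convexity, both applied at $A$, give
\[
U(X_k)-U(Y)\le\langle\nabla U(A),X_k-Y\rangle+\tfrac L2\|X_k-A\|^2-\tfrac m2\|A-Y\|^2 .
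\]
The noise $G_k$ does not contribute to the mean of the inner product. So, with $r=(\E\|Z_k-Y\|^2)^{1/2}$,
\[
2\gamma\,\E\langle\nabla U(A),X_k-Y\rangle\le2\,\E\langle X_{k-1}-Z_k,Z_k-Y\rangle+2\gamma\eta r=w_{k-1}-\gamma^2b_k-r^2+2\gamma\eta r .
\]
Finally, $r=\sqrt{\tilde w_k}+p$ for some $p\ge0$, and therefore
\[
\tilde w_k-r^2+2\gamma\eta r\le2\gamma\eta\sqrt{\tilde w_k}+2\gamma\eta p-p^2\le2\gamma\eta\sqrt{\tilde w_k}+\gamma^2\eta^2 .\qedhere
\]
\end{proof}

Given positive weights $\lambda_k$, a burn-in time $N\ge0$ and $n\ge1$, define
\[
\Lambda=\sum_{k=N+1}^{N+n}\lambda_k,\qquad \nu_n^N=\Lambda^{-1}\sum_{k=N+1}^{N+n}\lambda_k\mu_k .
\]
Summing Proposition~\ref{prop:step} with $A=X_{k-1}$ gives the main theorem; see Appendix~\ref{app:theorem}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:U} and~\ref{as:delay} hold. Let $(\gamma_k)$ and $(\lambda_k)$ be positive and non-increasing, with $\lambda_{k+1}(1-m\gamma_{k+1})/\gamma_{k+1}\le\lambda_k/\gamma_k$ for all $k$. Put $c_k=L^2/4+\gamma_kL^2/2$. Then for all $N\ge0$ and $n\ge1$,
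\begin{align*}
\sigma\Lambda\,\KL(\nu_n^N|\pi)+\frac{\lambda_{N+n}w_{N+n}}{2\gamma_{N+n}}
&\le\frac{\lambda_{N+1}(1-m\gamma_{N+1})w_N}{2\gamma_{N+1}}\\
&\quad+\sum_{k=N+1}^{N+n}\lambda_k\Big(\sigma Ld\gamma_k+\tilde w_k+\frac{\gamma_k(L\gamma_k-1)}2\,b_k\Big)\\
&\quad+\tau^2\sum_{k=N+1-\tau}^{N+n-1}\lambda_kc_k\big(2\sigma d\gamma_k+\gamma_k^2b_k\big).
\end{align*}
\end{theorem}

We now compare this with~\cite[Theorem~2.1]{KCA}. The target there is proportional to $e^{-U}$, which is the case $\sigma=1$. We read the measures written there as $\mu_0Q^k_\gamma$ and $\mu_0\hat S^k_\gamma$ in the way the proof there uses them, as $\mu_k$ and $\tilde\mu_k$. The constant used there is $C_k=L^2/4+2\gamma_kL^2+\gamma_k^2(L^2+L^4)$. Since $c_k\le C_k$, Theorem~\ref{th:main} implies, term by term,
\begin{equation}\label{eq:KCA}
\begin{aligned}
\Lambda\,\KL(\nu_n^N|\pi)+\frac{\lambda_{N+n}w_{N+n}}{2\gamma_{N+n}}
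&\le\frac{\lambda_{N+1}(1-m\gamma_{N+1})w_N}{2\gamma_{N+1}}+\sum_{k=N+1}^{N+n}\lambda_k(Ld\gamma_k+\tilde w_k)\\
&\quad+\sum_{k=N+1-\tau}^{N+n}\lambda_k\Big[2d\gamma_k\tau^2C_k+\gamma_k^2\Big(\frac{L+L^2}2+\tau^2C_k\Big)b_k\Big].
\end{aligned}
\end{equation}
The hypothesis $\gamma_1<1/(2(L^2+L^4))$ of~\cite{KCA} is not needed. If $\gamma_{N+n}\le1/L$, as the one-step estimate of~\cite{KCA} requires, the term in $b_{N+n}$ can be dropped.

Inequality~\eqref{eq:KCA} is the theorem of~\cite{KCA} with three corrections. The printed statement
\begin{enumerate}
\item[(a)] omits the weights $\lambda_k$ on $\tilde w_k$ and on the gradient moments, although its proof carries them;
\item[(b)] omits the factor $d=\E\|G_k\|^2$ from the term $2d\gamma_k\tau^2C_k$;
\item[(c)] has $\E\|\nabla U(X_k)\|^2$, for $k\le N+n-1$, in place of the moments $b_k$ of the gradients actually used.
\end{enumerate}
Appendix~\ref{app:examples} shows that each of these changes, made alone, turns~\eqref{eq:KCA} into a false statement, even under the step size hypothesis of~\cite{KCA}. Concerning~(c), when whole iterates are read one can return to the iterates through $b_k\le\sum_{j=\max\{0,k-1-\tau\}}^{k-1}\E\|\nabla U(X_j)\|^2$, which is the estimate used in~\cite{KCA}. For a fixed schedule, $b_k$ is a single term of that sum. Moreover, if $N=0$ and $\gamma_1(L+2\tau^2c_1)\le1$, every $b_k$ has a nonpositive total coefficient in Theorem~\ref{th:main}, so no gradient moments are needed at all.

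For iteration complexity it is better to take $A=\hat X_k$. Then $\eta=0$, and $\tilde w_k$ disappears from Proposition~\ref{prop:step}. The details are in Appendix~\ref{app:corollary}.

\begin{corollary}\label{cor:complexity}
Let Assumptions~\ref{as:U} and~\ref{as:delay} hold, with a constant step size $\gamma\le1/(5L(\tau+1)^2)$. Then $\nu_n=n^{-1}\sum_{k=1}^n\mu_k$ and $\mu_n$ satisfy
\[
\KL(\nu_n|\pi)\le\frac{w_0}{2\sigma\gamma n}+16Ld(\tau+1)\gamma,\qquad
W_2^2(\mu_n,\pi)\le e^{-m\gamma n/2}w_0+\frac{64\sigma Ld(\tau+1)\gamma}{m}.
\]
In particular, for $\epsilon>0$,
\begin{align*}
\KL(\nu_n|\pi)\le\epsilon&\quad\text{if}\quad\gamma\le\frac{\epsilon}{32Ld(\tau+1)}\quad\text{and}\quad n\ge\frac{w_0}{\sigma\gamma\epsilon},\\
W_2^2(\mu_n,\pi)\le\epsilon&\quad\text{if}\quad\gamma\le\frac{m\epsilon}{128\sigma Ld(\tau+1)}\quad\text{and}\quad n\ge\frac2{m\gamma}\log\frac{2w_0}\epsilon .
\end{align*}
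\end{corollary}

The orders in $\epsilon$ are those of~\cite[Corollary~2.1]{KCA} and of the undelayed bounds in~\cite[Corollaries~7 and~10]{DMM}, and no gradient bound is assumed. The explicit thresholds differ. The leading one in~\cite{KCA}, of order $\epsilon/(Ld+L^2\tau^2)$ for $\sigma=1$, is computed from the term affected by~(b), and we do not claim it. With the dimension restored its denominator is $Ld(1+L\tau^2)$, which is quadratic in $\tau$, whereas the denominators of our $\epsilon$-dependent thresholds are linear in $\tau$.

\medskip
\noindent\textbf{Inconsistent Read}

\smallskip
Assumption~\ref{as:delay} lets different coordinates of $\hat X_k$ come from different iterates, so the results above already cover inconsistent reads. For this case~\cite{KCA} assumes $\sup_x\|\nabla U(x)\|<\infty$, which no strongly convex function on $\R^d$ satisfies. We do not need that assumption.

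\section{Conclusion}
The convergence theorem for Langevin dynamics with delayed gradients, in its corrected form, follows from one Gaussian interpolation and one linearization of the potential. Linearizing at the current iterate gives the theorem. Linearizing at the vector that was read gives the complexity bounds, with no assumption on the size of the gradients.

\appendix
\section{Convergence Proofs}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:lemma}
Let $(Z,Y)$ be an optimal coupling of $\tilde\mu$ and $\pi$, let $D=Z-Y$, and let $G$ be an independent standard Gaussian vector. Fix $\delta\in(0,t)$ and put $\theta=t-\delta$. For $s\in[0,1]$ let $\rho_s$ be the density of
\[
Y+sD+\sqrt{2(\delta+s\theta)}\,G .
\]
Thus $\rho_0=\pi*N(0,2\delta I)$ and $\rho_1=\mu$. Writing $\varphi_s$ for the density of the Gaussian term, we have $\rho_s(x)=\E\,\varphi_s(x-Y-sD)$. Define
\[
j_s(x)=\E[D\,\varphi_s(x-Y-sD)],\qquad v=(j-\theta\nabla\rho)/\rho .
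\]
Each derivative of $\varphi$ is bounded on $[0,1]\times\R^d$, and $\E\|D\|^2<\infty$. Hence $\rho$ is positive and bounded, and $\rho$, $\nabla\rho$, $j$ and $v$ are $C^1$. Since $\partial_s\varphi=\theta\Delta\varphi$,
\begin{equation}\label{eq:cont}
\partial_s\rho+\dv(\rho v)=0 .
\end{equation}
By Cauchy--Schwarz, $\int\|j_s\|^2/\rho_s\le\E\|D\|^2$ and $\int\|\nabla\rho_s\|^2/\rho_s\le\int\|\nabla\varphi_s\|^2/\varphi_s\le d/(2\delta)$. So we may expand the square below, all integrals over $[0,1]\times\R^d$ being finite:
\begin{equation}\label{eq:square}
W_2^2(\tilde\mu,\pi)=\E\|D\|^2\ \ge\ \iint\Big\|v+\theta\frac{\nabla\rho}\rho\Big\|^2\rho\ \ge\ \iint\|v\|^2\rho+2\theta\iint\langle v,\nabla\rho\rangle .
\end{equation}

\emph{The first integral on the right is at least $W_2^2(\rho_0,\rho_1)$.} Let $\Phi_s$ be the flow of $v$. By~\eqref{eq:cont} and Liouville's formula, $\rho_s(\Phi_s)\det\nabla\Phi_s=\rho_0$ for as long as a trajectory exists. After a change of variables, the energy $\int\|\partial_s\Phi_s\|^2ds$ of a trajectory over its lifetime has $\rho_0$-mean at most $\iint\|v\|^2\rho$. A trajectory of finite energy stays bounded, so almost every trajectory exists up to time $1$. Thus $\Phi_1$ carries $\rho_0$ to $\rho_1$, and $\|\Phi_1(x)-x\|^2$ is at most the energy of the trajectory from $x$.

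\emph{The second integral equals $\cH(\rho_1)-\cH(\rho_0)$.} By~\eqref{eq:cont},
\[
\partial_s(\rho\log\rho)+\dv\big((1+\log\rho)\rho v\big)=\langle v,\nabla\rho\rangle .
\]
Separating the cases $\rho\ge e^{-\|x\|}$ and $\rho<e^{-\|x\|}$ gives $\rho\log^2\rho\le(\|x\|+|\log\sup\rho|)^2\rho+16e^{-\|x\|/2}$. So each $\cH(\rho_s)$ is finite, and $(1+\log\rho)\rho v$ is integrable by Cauchy--Schwarz. Integrate the identity against a smooth cutoff $\chi(x/R)$ and let $R\to\infty$. The divergence contributes $O(1/R)$, and the claim follows.

Finally, $\rho_0$ is an average of translates of $\pi$, so $\cH(\rho_0)\le\cH(\pi)$ by Jensen's inequality. Hence~\eqref{eq:square} gives
\[
W_2^2(\tilde\mu,\pi)\ge W_2^2(\rho_0,\mu)+2(t-\delta)\{\cH(\mu)-\cH(\pi)\}.
\]
Let $\delta\to0$ and use $W_2^2(\rho_0,\pi)\le2\delta d$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:theorem}
Put $h_k=\E\|X_k-X_{k-1}\|^2=2\sigma d\gamma_k+\gamma_k^2b_k$, and take $A=X_{k-1}$ in Proposition~\ref{prop:step}. Each coordinate of $X_{k-1}-\hat X_k$ is a sum of some of the last $\tau$ increments of that coordinate. By Cauchy--Schwarz,
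\[
\eta^2\le L^2\,\E\|X_{k-1}-\hat X_k\|^2\le L^2\tau\sum_{l=k-\tau}^{k-1}h_l .
\]
Divide the inequality of the proposition by $2\gamma_k$ and use $\eta\sqrt{\tilde w_k}\le\tilde w_k+\eta^2/4$:
\[
\sigma\KL(\mu_k|\pi)+\frac{w_k}{2\gamma_k}\le\frac{(1-m\gamma_k)w_{k-1}}{2\gamma_k}+\sigma Ld\gamma_k+\tilde w_k+\frac{\gamma_k(L\gamma_k-1)}2\,b_k+\tau c_k\sum_{l=k-\tau}^{k-1}h_l .
\]
Multiply by $\lambda_k$ and sum over $N<k\le N+n$. The terms in $w_k$ telescope, by the condition on the weights. Each $h_l$ occurs for at most $\tau$ indices $k>l$, and for these $\lambda_kc_k\le\lambda_lc_l$. By convexity, $\Lambda\,\KL(\nu_n^N|\pi)\le\sum_k\lambda_k\KL(\mu_k|\pi)$. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}\label{app:corollary}
Each coordinate of $X_k-\hat X_k$ is a sum of at most $\tau+1$ consecutive increments, ending at step $k$. Bound its drift part by Cauchy--Schwarz. Bound its noise part by Doob's $L^2$ maximal inequality, applied to the partial sums of $[G_k]_i,[G_{k-1}]_i,\dots$. The same argument applies to $X_{k-1}-\hat X_k$. So $\E\|X_k-\hat X_k\|^2$ and $\E\|X_{k-1}-\hat X_k\|^2$ are both at most
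\[
B_k=2(\tau+1)\gamma^2\sum_{l=k-\tau}^kb_l+16\sigma d(\tau+1)\gamma .
\]
In particular $\E\|\hat X_k-Y\|^2\ge w_{k-1}/2-B_k$. Let $q$ be $1$ or $1-m\gamma/2$. Since $m\le L$, Proposition~\ref{prop:step} with $A=\hat X_k$ gives
\[
2\sigma\gamma\,\KL(\mu_k|\pi)+w_k\le q\,w_{k-1}-\gamma^2b_k+2L\gamma B_k .
\]
Multiply by $q^{n-k}$ and sum over $1\le k\le n$. The total coefficient of $q^{n-l}\gamma^2b_l$ is at most $4L(\tau+1)^2\gamma q^{-\tau}-1$. This is nonpositive, because $q^\tau\ge1-m\gamma\tau/2\ge4/5$. Therefore
\[
2\sigma\gamma\sum_{k=1}^nq^{n-k}\,\KL(\mu_k|\pi)+w_n\le q^nw_0+32\sigma Ld(\tau+1)\gamma^2\sum_{k=1}^nq^{n-k}.
\]
The choice $q=1$ gives the KL bound by convexity, and $q=1-m\gamma/2$ gives the Wasserstein bound. \qed

\section{Counterexamples to the Uncorrected Statement}\label{app:examples}
The proofs above do not use this appendix. For each of (a), (b) and (c) we make that change in~\eqref{eq:KCA} and reach a contradiction. All three examples have $\sigma=1$, deterministic delays and consistent reads, and they satisfy the hypotheses of~\cite[Theorem~2.1]{KCA}. Each also refutes the statement with all three changes made.

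\paragraph{(a) The weights.}
Take $d=1$, $U(x)=x^2/2$, $\gamma_k=1/5$, $\lambda_k=\lambda$, $N=0$ and $n=\tau=15$. Let $X_0=R$ and $\hat X_k=X_0$ for $k\le15$. Dividing by $\lambda$ and letting $\lambda\to\infty$ removes the unweighted terms. This leaves $w_{15}\le\frac45w_0+K$ with $K$ independent of $R$. But $w_0=R^2+1$, while $\E X_{15}=-2R$ gives $w_{15}\ge4R^2$. This is a contradiction for large $R$.

\paragraph{(b) The dimension.}
For small $a>0$ let $U(x)=\sum_{i=1}^du(x_i)$ with $u(x)=a(x^2-\cos x)$, so that $m=a$ and $L=3a$. Take $\mu_0=\pi$, $N=0$, $\lambda_k=1$, $\tau=\lceil a^{-2}\rceil$ and $\gamma_k=\gamma=1/\tau$, and let $\hat X_k=X_0$ for $k\le\tau$. The measures $\pi$, $\mu_k$ and $\tilde\mu_k$ are products of $d$ identical factors, so $w_k$, $\tilde w_k$ and the gradient moments are proportional to $d$. Drop the KL term, divide by $d$, and let $d\to\infty$. The term that lacks its factor $d$ vanishes, and all remaining quantities become those for $d=1$.

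Integration by parts gives $\E u'(X_0)^2=\E u''(X_0)\le3a$. Since $u'$ is $3a$-Lipschitz, also $\E u'(X_k)^2=O(a)$ for $k\le\tau$. Moreover $C_k=O(a^2)$ and $\tilde w_k\le2w_{k-1}+6a\gamma^2$. As $w_0=0$, the inequality yields
\[
w_n\le4\gamma\sum_{k<n}w_k+O(a^3)\qquad\text{uniformly in }n\le\tau .
\]
By the discrete Gr\"onwall lemma, $w_\tau=O(a^3)$.

On the other hand, $X_\tau=\beta X_0-a\sin X_0+\sqrt2\,G$, where $\beta=1-2a$ and $G$ is an independent standard Gaussian. Let $\xi\sim N(0,1/(2a))$, so that $\E\cos(\omega\xi)=e^{-\omega^2/(4a)}$. The law of $X_0$ has density $1+a\cos x+O(a^2)$, uniformly in $x$, with respect to that of $\xi$. Hence $\E\cos X_0=a/2+O(a^2)$, and
\[
\E\cos X_\tau=e^{-1}\,\E\big[\cos(\beta\xi)+a\cos((1-\beta)\xi)\big]+O(a^2)=a/e+O(a^2).
\]
The cosine is $1$-Lipschitz, so $\sqrt{w_\tau}\ge(1/2-1/e)a-O(a^2)$. This contradicts $w_\tau=O(a^3)$ for small $a$.

\paragraph{(c) The gradient moments.}
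Take $d=1$, $U(x)=x^2/8$, $m=L=1/4$, $\tau=2$, $N=4$ and $n=1$. For small $\gamma>0$ let $\gamma_1=4-15\gamma/8$, let $\gamma_k=\gamma$ for $k\ge2$, and let $\lambda_k=\gamma_k/\gamma$. Start at $X_0=4R/\gamma$, and let steps $1,\dots,5$ read $X_0,X_0,X_0,X_3,X_2$. The iterates are Gaussian, with variances independent of $R$ and means $Rx_k$, where
\[
x_1=\tfrac{15}8,\qquad x_2=\tfrac78,\qquad x_3=-\tfrac18,\qquad x_4=-\tfrac18\big(1-\tfrac\gamma4\big),\qquad x_5=x_4-\tfrac{7\gamma}{32}.
\]
Dividing the inequality by $R^2$ and letting $R\to\infty$ gives
\[
\frac{x_5^2+x_4^2}8+\frac{x_5^2-x_4^2}{2\gamma}\le x_5^2+O(\gamma^2).
\]
As $\gamma\to0$ this becomes $1/32\le1/64$. The contradiction persists if the sum of the moments $\E\|\nabla U(X_k)\|^2$ is extended to $N-\tau\le k\le N+n$ and multiplied by any constant, so it does not come from a shift of the index by one.

\end{document}
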